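# A Midpoint Proof of Linear Convergence for Coreset Stochastic Variance-Reduced Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Coreset stochastic variance-reduced gradient (CSVRG) trains a sparse kernel machine by moving each gradient direction to a nearby core point. Tan, Zhang, and Wang (2019) showed that it converges linearly, up to a gap that vanishes with the diameter of the coverage. Their proof uses seven auxiliary results and an imported second-moment bound for SVRG. In this paper, we give a short proof that relies on none of them. We displace the iterate and the snapshot so that their midpoint does not depend on the sampled example, and apply convexity at that midpoint. The argument needs no duality, no co-coercivity, and no inductive bounds on the iterates. It also yields a smaller contraction factor and a gap that is quadratic, rather than linear, in the approximation error.

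## Introduction

A kernel machine trained on $m$ examples may need all of them to represent its solution. Coreset methods reduce this cost by covering the data with small balls and building the model from their centers. Le et al. (2017) combined this idea with stochastic gradient descent. Tan, Zhang, and Wang (2019), hereafter TZW, combined it with SVRG (Johnson and Zhang 2013) to train SVMs and the Optimal Margin Distribution Machine (ODM) (Zhang and Zhou 2016). Their main result, Theorem 8, is the linear convergence of this method up to a controlled gap.

The standard analysis of SVRG works with the component gradients at the optimum. It proves a co-coercivity inequality there, splits the stochastic gradient in two, and bounds the second moment of each part. The dissipativity analysis of Hu, Wright, and Lessard (2018) and the recent short exposition of Lodhi (2026) use the same estimates, as do the analyses of proximal SVRG (Xiao and Zhang 2014; Fareed and Lodhi 2026).

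Inexact gradients add further work. Babanezhad et al. (2015, Proposition 1) allow an error in the snapshot gradient that is fixed during a stage, and assume bounded iterates. In CSVRG the error also depends on the sampled example. TZW handle it with a further second-moment estimate and three lemmas that bound the iterates.

**Our contributions** We replace the second-moment analysis by one application of midpoint convexity (Lemma 3). This bounds the inner product of the stochastic gradient with any vector that depends on the sample, and we take that vector to be a multiple of the step CSVRG actually makes. The resulting quadratic term cancels against the projection inequality. The coreset error then occurs only once, in a term that strong convexity absorbs.

We obtain the theorem of TZW with constants at least as good as theirs. One correction is unavoidable: for squared hinge loss with $\lambda<1/2$, their projection ball can miss the optimum, and their statement then fails (Remark 1).

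**Paper outline** We first recall the setting and the algorithm. We then bound the approximation error and prove the convergence theorem. Finally, we compare the proof with the earlier one and conclude.

## Preliminaries

### Notations

The training set is $\{(x_i,y_i)\}_{i=1}^m$ with $y_i\in\{\pm1\}$. As in TZW, the kernel is positive semi-definite and has the form $K(x,x')=k(\|x-x'\|^2)$, where $k$ is continuous and decreasing with $k(0)=1$. Its feature map $\phi$ takes values in a Hilbert space $\mathbb H$, and $\|\phi(x)\|=1$. We write $z_+=\max\{z,0\}$.

We use $L$-smoothness and $\nu$-strong convexity of a function $g$ only through the respective inequalities

$$g(w+d)\le g(w)+\langle\nabla g(w),d\rangle+\tfrac L2\|d\|^2,$$

$$g(w+d)\ge g(w)+\langle\nabla g(w),d\rangle+\tfrac \nu2\|d\|^2.$$

### Coreset

The examples are covered by balls of diameter $\delta$, whose centers are the core points. Let $c_i$ be the core point closest to $x_i$, so that $\|c_i-x_i\|\le\delta/2$. With $\delta_\phi=2\sqrt{2(1-k(\delta^2/4))}$, we have

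$$\|\phi(c_i)-\phi(x_i)\|^2=2-2k(\|c_i-x_i\|^2)\le\delta_\phi^2/4. \tag{1}$$

### Formulation

For $\lambda>0$, the objective is

$$f(w)=\frac1m\sum_{i=1}^m\psi_i(w),\qquad \psi_i(w)=\tfrac12\|w\|^2+\lambda\,\ell\big(y_i\langle w,\phi(x_i)\rangle\big).$$

Let $w^*$ be its minimizer, and put $F(w)=f(w)-f(w^*)$. ODM uses the loss

$$\ell(z)=\frac{(1-\theta-z)_+^2+\mu\,(z-1-\theta)_+^2}{(1-\theta)^2} \tag{2}$$

with $\theta\in[0,1)$ and $\mu\in(0,1]$. Squared hinge loss SVM uses (2) with $\theta=\mu=0$. Hinge loss SVM uses $\ell(z)=(1-z)_+$, for which $\ell'$ denotes a subgradient.

## The Optimization Method

In this section, we recall the approximate gradients, the projection, and the algorithm of TZW.

### Coreset Approximation

Put $\alpha_i(w)=\lambda y_i\,\ell'(y_i\langle w,\phi(x_i)\rangle)$. The gradient of $\psi_i$ and its approximation are

$$\nabla\psi_i(w)=w+\alpha_i(w)\phi(x_i),\qquad \nabla\psi_i^c(w)=w+\alpha_i(w)\phi(c_i).$$

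The approximate full gradient is $\nabla f^c=\frac1m\sum_i\nabla\psi_i^c$.

### Projection

Let $\Pi$ be the projection onto $\mathcal B=\{w:\|w\|\le R\}$, where

- $R=H:=\sqrt{\lambda+\lambda\mu(1+\theta)^2/(1-\theta)^2}$ for ODM;
- $R=\max\{\lambda,\sqrt{\lambda/2}\}$ for squared hinge loss;
- $R=\infty$, meaning no projection, for hinge loss.

**Lemma 1.** *In each case, $w^*\in\mathcal B$.*

*Proof.* Only the loss (2) needs an argument. It satisfies $-z\ell'(z)\le 2z(1-\theta-z)_+/(1-\theta)^2\le\frac12$ for all $z$. With $z_i=y_i\langle w^*,\phi(x_i)\rangle$, the equation $\langle\nabla f(w^*),w^*\rangle=0$ gives

$$\|w^*\|^2=-\frac\lambda m\sum_{i=1}^m z_i\ell'(z_i)\le\frac\lambda2\le R^2. \qquad\square$$

**Remark 1.** These radii are those of TZW, except that they take $R=\lambda$ for squared hinge loss even when $\lambda<1/2$. Their theorem is false with that choice. For $m=1$ and $c_1=x_1$, we have $\|w^*\|=2\lambda/(1+2\lambda)>\lambda$. Every iterate then satisfies $F(w)\ge\frac12(\|w^*\|-\lambda)^2>0$, however small $\delta$ is. The analysis below applies to their radius as well whenever their ball contains $w^*$.

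### Optimization Algorithm

**Algorithm 1** (CSVRG with option II). Start from $\widetilde w_0=0$. In stage $s=1,2,\dots$:

1. Set $w_0=\widetilde w=\widetilde w_{s-1}$.
2. For $t=1,\dots,T$, draw $i_t$ uniformly from $\{1,\dots,m\}$ and set
$$h_t=\nabla\psi^c_{i_t}(w_{t-1})-\nabla\psi^c_{i_t}(\widetilde w)+\nabla f^c(\widetilde w),\qquad w_t=\Pi(w_{t-1}-\eta h_t).$$
3. Draw $t$ uniformly from $\{0,\dots,T-1\}$ and set $\widetilde w_s=w_t$.

All draws are independent. Every iterate and every snapshot lies in $\mathcal B$.

## Convergence Analysis

In this section, we first compare $h_t$ with the exact SVRG direction

$$v_t=\nabla\psi_{i_t}(w_{t-1})-\nabla\psi_{i_t}(\widetilde w)+\nabla f(\widetilde w).$$

We then prove the midpoint inequality and deduce the theorem.

### Bounded Approximation Error

Let $A=2\lambda(R+1+\theta)/(1-\theta)^2$ for the loss (2), and let $A=\lambda$ for hinge loss. The next estimate is Theorem 4 of TZW, which builds on Le et al. (2017). We include its proof.

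**Lemma 2.** *At every step, $\|h_t-v_t\|\le\varepsilon:=\frac32A\delta_\phi$.*

*Proof.* The loss (2) has $|\ell'(z)|\le2(|z|+1+\theta)/(1-\theta)^2$, and hinge loss has $|\ell'|\le1$. Hence $|\alpha_i|\le A$ on $\mathcal B$. By (1), each of the three terms of $h_t$ is within $A\delta_\phi/2$ of the corresponding term of $v_t$. $\square$

### Linear Convergence Rate

**Lemma 3** (midpoint inequality). *Let all $\psi_i$ be convex and $L$-smooth. Fix $w,\widetilde w\in\mathbb H$, draw $i$ uniformly, and put $v=\nabla\psi_i(w)-\nabla\psi_i(\widetilde w)+\nabla f(\widetilde w)$. Then every vector $d$ depending on $i$ satisfies*

$$\mathbb E\langle v,d\rangle\le F(w)+F(\widetilde w)+L\,\mathbb E\|d\|^2.$$

*Proof.* Let $e=d-\mathbb Ed$. The midpoint $p$ of $w-d$ and $\widetilde w+e$ does not depend on $i$, so $\mathbb E\psi_i(p)=f(p)\ge f(w^*)$. Convexity and then smoothness give

$$\begin{aligned}
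2f(w^*)&\le\mathbb E\big[\psi_i(w-d)+\psi_i(\widetilde w+e)\big]\\
&\le f(w)+f(\widetilde w)-\mathbb E\langle\nabla\psi_i(w),d\rangle+\mathbb E\langle\nabla\psi_i(\widetilde w),e\rangle+\tfrac L2\,\mathbb E\big[\|d\|^2+\|e\|^2\big].
\end{aligned}$$

Since $\mathbb E\langle\nabla\psi_i(\widetilde w),e\rangle=\mathbb E\langle\nabla\psi_i(\widetilde w)-\nabla f(\widetilde w),d\rangle$, the linear terms add up to $-\mathbb E\langle v,d\rangle$. Finally, $\mathbb E\|e\|^2\le\mathbb E\|d\|^2$. $\square$

**Theorem 4.** *Run Algorithm 1 with $0<\eta<1/(2L)$, where all $\psi_i$ are convex and $L$-smooth and $f$ is $\nu$-strongly convex. Put $\gamma=\min\{\varepsilon^2/(2\nu),\,2R\varepsilon\}$, omitting the second entry if $R=\infty$, and*

$$\rho_0=\frac1{\nu\eta(1-2L\eta)T}+\frac{2L\eta}{1-2L\eta},\qquad \Omega_0=\frac{\gamma}{1-2L\eta}.$$

*Then every stage satisfies*

$$\mathbb EF(\widetilde w_s)\le\rho_0\,\mathbb EF(\widetilde w_{s-1})+\Omega_0. \tag{3}$$

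*In particular, if $\eta<1/(4L)$ and*

$$\rho=\frac1{\nu\eta(1-4L\eta)T}+\frac{4L\eta}{1-4L\eta}<1,$$

*then*

$$\mathbb E[f(\widetilde w_s)-f(w^*)]\le\rho^s\,[f(\widetilde w_0)-f(w^*)]+\frac{1-\rho^s}{1-\rho}\,\Omega_0, \tag{4}$$

*and $\Omega_0\to0$ as $\delta\to0$.*

*Proof.* Fix a stage, and write $r_t=\|w_t-w^*\|$ and $u_t=w_{t-1}-w_t$. Since $w_t$ is the projection of $w_{t-1}-\eta h_t$ onto a convex set containing $w^*$, we have $\langle u_t-\eta h_t,w^*-w_t\rangle\le0$. Equivalently,

$$r_t^2\le r_{t-1}^2-\|u_t\|^2+2\eta\langle h_t,w^*-w_t\rangle. \tag{5}$$

Let $\mathbb E_t$ denote expectation over $i_t$ given the past. The inner product in (5) is the sum of the three inner products below, and

$$\begin{aligned}
\mathbb E_t\langle v_t,w^*-w_{t-1}\rangle&\le-F(w_{t-1})-\tfrac\nu2r_{t-1}^2,\\
\mathbb E_t\langle v_t,u_t\rangle&\le2L\eta\,[F(w_{t-1})+F(\widetilde w)]+\tfrac1{2\eta}\mathbb E_t\|u_t\|^2,\\
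\langle h_t-v_t,w^*-w_t\rangle&\le\varepsilon r_t\le\gamma+\tfrac\nu2r_t^2.
\end{aligned}$$

The first line is strong convexity, because $\mathbb E_tv_t=\nabla f(w_{t-1})$. The second is Lemma 3 with $d=u_t/(2L\eta)$. The third uses Lemma 2, together with $\varepsilon r_t-\frac\nu2r_t^2\le\varepsilon^2/(2\nu)$ and $r_t\le2R$.

When we substitute these bounds into (5), the terms in $\|u_t\|^2$ cancel, leaving

$$2\eta(1-2L\eta)F(w_{t-1})\le(1-\eta\nu)\big(r_{t-1}^2-\mathbb E_tr_t^2\big)+4L\eta^2F(\widetilde w)+2\eta\gamma.$$

Take expectations and sum over $t=1,\dots,T$. By the choice of the next snapshot, $\sum_t\mathbb EF(w_{t-1})=T\,\mathbb EF(\widetilde w_s)$. The distances telescope, $0<1-\eta\nu<1$ because $\nu\le L$, and $r_0^2\le\frac2\nu F(\widetilde w)$ by strong convexity. Therefore

$$2\eta(1-2L\eta)T\,\mathbb EF(\widetilde w_s)\le\Big(\frac2\nu+4L\eta^2T\Big)\mathbb EF(\widetilde w_{s-1})+2\eta T\gamma,$$

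which is (3). If $\eta<1/(4L)$, then $\rho_0\le\rho$, and iterating (3) gives (4). As $\delta\to0$, continuity of $k$ gives $\varepsilon\to0$, and so $\Omega_0\to0$. $\square$

**Remark 2.** Statement (4) is Theorem 8 of TZW, where $0<\eta<1/(4L)$ is implicit. It also implies their bound with the explicit gap obtained in their proof,

$$\Omega=\frac{\varepsilon(\eta\varepsilon+W)}{1-4L\eta}.$$

Their constant $W$ equals $2H=2R$ for ODM and is at least $3A\delta_\phi/\nu=2\varepsilon/\nu$ for the SVMs. In both cases $\gamma\le\varepsilon W$, so $\Omega_0\le\Omega$. Moreover, $\Omega_0=O(\delta_\phi^2)$ as $\delta\to0$, whereas $\Omega$ has order $\delta_\phi$. For ODM, our $A$ is the bound derived in the proof of their Lemma 2, whose statement omits the factor $\lambda$.

**Remark 3.** Hinge loss is not differentiable, so it does not meet the smoothness hypothesis, either in TZW or here. The unprojected case of Theorem 4 does apply, with the same proof, to every smooth convex loss with $|\ell'|\le1$, such as a smoothed hinge.

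### Comparison with Earlier Proofs

The table lists the work done by TZW, including the bound they import, and what replaces it.

| Task | Earlier argument | Present argument |
|---|---|---|
| Locate $w^*$ | Two Lagrangian duals and strong duality | The equation $\langle\nabla f(w^*),w^*\rangle=0$ |
| Control $v_t$ | Subtract tangents at $w^*$, prove co-coercivity, split $v_t$, and bound two second moments | Convexity at one midpoint |
| Pass from $v_t$ to $h_t$ | Another second moment, which turns $2L\eta$ into $4L\eta$, and a cross term | One inner product |
| Bound the iterates | Three lemmas, two proved by induction | Not needed; the trivial bound $r_t\le2R$ only improves $\gamma$ |

Several ingredients of our proof are classical. The summation over a stage and the factor $\rho_0$ are those of Johnson and Zhang (2013) for exact SVRG. Keeping $-\|u_t\|^2$ in (5) to offset the correlation between a gradient and its step is standard in stochastic proximal methods (Lan 2012; see also Fareed and Lodhi 2026, Lemma 2). Absorbing a gradient error into strong convexity is also standard (Devolder, Glineur, and Nesterov 2013).

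As a statement, Lemma 3 is a dual form of the Johnson–Zhang bound $\mathbb E\|v\|^2\le4L[F(w)+F(\widetilde w)]$, which it recovers at $d=v/(2L)$. A deterministic relative is the lower bound on the Jensen gap of a smooth convex function (Nesterov 2004, Theorem 2.1.5). What we have not seen elsewhere is the direct proof through a midpoint that does not depend on the sample.

## Conclusion

In this paper, we derived the linear convergence of CSVRG from a midpoint inequality and the projection inequality. The proof shows that CSVRG keeps the contraction factor that Johnson and Zhang obtained for exact SVRG, and that the coreset costs only an additive gap of $O(\delta_\phi^2)$. That gap still depends on the worst-case coefficient bound $A$. Replacing $A$ by a data-dependent quantity is a natural next question.
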